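# Polynomial-Time Method for Regular Diagonally Dominant Absolute Value Equations and Turn-Based Stochastic Games of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic predictor–corrector method for absolute value equations with rational data whose sparsity graph has bounded treewidth. This includes every fixed bandwidth. The method solves $Ax-|Bx+d|=b$ exactly in polynomial time when all averaged Jacobians are nonsingular and weakly diagonally dominant by rows. It does the same for $Ax-B|x|=b$ when they are nonsingular and weakly dominant by columns, or share a sign-nonsingular pattern. No contraction constant or dominance margin enters the bounds. The method also solves turn-based stochastic games with $n$ vertices, treewidth $w$ and bit length $L$ in time $n^{O(w)}L^{O(1)}$, for reachability, discounted and mean payoffs. This improves the quasi-polynomial bound of Chatterjee, Meggendorfer, Saona and Svoboda to a polynomial one for each fixed $w$.

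**Keywords:** absolute value equation; averaged Jacobian; banded matrix; treewidth; iterative reweighting; stochastic game

**MSC:** 65H10; 90C33; 68Q25; 91A15

## 1. Introduction

The absolute value equation (AVE)

$$Ax-|x|=b \tag{1}$$

has two standard generalizations,

$$Ax-B|x|=b \tag{2}$$

and

$$Ax-|Bx+d|=b, \tag{3}$$

where $A,B\in\mathbb Q^{n\times n}$, $b,d\in\mathbb Q^n$, $n\ge2$, and absolute values are taken entrywise. Equation (2) goes back to Rohn [1], and (3) with $d=0$ was studied by Wu [2]. If $g$ is the residual of one of these equations and $g'$ is its generalized Jacobian, then

$$g(y)-g(x)=\left(\int_0^1 g'\big(x+\theta(y-x)\big)\,d\theta\right)(y-x). \tag{4}$$

The *averaged Jacobian* in (4) has the form $A-BD$ for (2) and $A-DB$ for (3), where $D$ is diagonal with entries in $[-1,1]$. We call the equation *regular* if every matrix of this form is nonsingular. A regular equation has exactly one solution.

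Shi et al. [3] approximated the integral in (4) by the two-point Gauss rule and used it to correct the generalized Newton step of Mangasarian [4]. Their convergence theorem for (1) assumes $\|A^{-1}\|<1/7$. Three of their five test problems are banded, and they proposed (2) as a further target. This leads to the question of whether band structure can take the place of a small norm.

Mangasarian [5] proved that (1) is NP-hard in general. Hladík et al. [6] surveyed the norm and spectral conditions under which it is polynomially solvable, and listed the regular case as open. For the equivalent linear complementarity problem (LCP), Pang and Chandrasekaran [7] treated a single diagonally dominant matrix. Gärtner and Sprecher [8] treated tridiagonal and Hessenberg P-matrices. E.-Nagy and Végh [9] studied how far rescaling reduces the handicap, the condition number that governs interior-point bounds.

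Equation (3) remains difficult even when $A-B$ and $A+B$ are both diagonally dominant. Since the maximum and minimum of $\alpha,\beta$ are $(\alpha+\beta\pm|\alpha-\beta|)/2$, this class contains the equations of simple stochastic games, whose polynomial solvability is a long-standing question [10]. For bounded treewidth, Obdržálek [11] gave a polynomial algorithm for the special case of parity games. For stochastic games, the best earlier treewidth bound known to us is that of Chatterjee et al. [12], which has the form $(nL)^{O(w\log n)}$.

We use the following notation. The bit length of the data is $L$. The graph $\Gamma$ on $\{1,\dots,n\}$ joins $i\ne j$ if one of $a_{ij},a_{ji},b_{ij},b_{ji}$ is nonzero, and $w\ge1$ bounds its treewidth. Matrices of half-bandwidth $w$ give treewidth at most $w$. Signs take values in $\{0,\pm1\}$. A matrix $G$ is *row dominant* if $|g_{ii}|\ge\sum_{j\ne i}|g_{ij}|$ for all $i$, and *column dominant* if $G^T$ is row dominant. A sign pattern is *sign-nonsingular* if every real matrix with that pattern is nonsingular.

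In this paper, we compute the exact solution in time polynomial in $L$, for every fixed $w$, under each of the following conditions:

* **(R)** Equation (3) is regular, and every $A-DB$ is row dominant.
* **(C)** Equation (2) is regular, and every $A-BD$ is column dominant.
* **(S)** In (2), the matrices $A-B$ and $A+B$ have the same sign-nonsingular pattern.

For instance, (R) or (C) holds if $A\pm B$ are strictly dominant in the relevant sense and their diagonals have the same signs. The same method removes the factor $\log n$ from the exponent in [12]. We do not settle the case of arbitrary regular banded equations.

## 2. Quantile Reweighting Method

Dynamic programming on a fixed grid solves problems of bounded treewidth approximately, at a cost polynomial in the inverse tolerance [13]. Our equations may require an exponentially small tolerance, so the grid has to be learned. We learn it with Clarkson's weight-doubling rule [14], which was devised for sampling the constraints of a linear program. Here the weights are placed on the possible values of certain linear forms at the solution. Identity (4) will show that every unsuccessful prediction brackets at least one true value.

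A *local system* in the unknowns $v_1,\dots,v_N$ consists of a rooted tree and, for each node $t$:

* a *bag* $X_t\subseteq\{1,\dots,N\}$ with $|X_t|\le k$;
* a set $S_t\subseteq\mathbb R^{X_t}$, listed as a finite union of rational polyhedra.

The nodes whose bags contain a given index must form a nonempty subtree. A *solution* is a vector $\zeta$ whose restriction $\zeta|_{X_t}$ lies in $S_t$ for all $t$.

We also fix $M\ge2$ nonzero linear forms with coefficients in $\{0,\pm1\}$, called *tests*. They include all coordinates. A test is *visible* at $t$ if its support lies in $X_t$, and each test must be visible somewhere. Let $\Lambda$ be the total bit length of the local system and its tests.

**Definition 1.** A family of points $y^t\in S_t$ is *sign-consistent* with a solution $\zeta$ if, for each test $\ell$, the sign of $\ell(y^t)-\ell(\zeta)$ is the same at all nodes where $\ell$ is visible. The tests *determine* $\zeta$ if the only such family is $y^t=\zeta|_{X_t}$.

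Suppose that the tests determine $\zeta$. The restrictions of any solution are sign-consistent with $\zeta$, so $\zeta$ is the only solution. It is therefore the only point satisfying the constraints of one suitably chosen polyhedron from each $S_t$. By Cramer's rule, each $\ell(\zeta)$ is a fraction whose numerator and denominator are at most $H=2^{p(\Lambda)}$ in absolute value, for a fixed polynomial $p$.

For each integer $j$ with $|j|\le H^3$, the interval $[j/H^2,(j+1)/H^2)$ contains at most one fraction with denominator at most $H$. Let $z_j$ be this fraction if it exists, and let $z_j=j/H^2$ otherwise. The numbers $z_j$ increase with $j$, and each is computable in polynomial time by continued fractions [15, Chapter 6]. The set of *candidates*

$$U=\{z_j:|j|\le H^3\} \tag{5}$$

contains every $\ell(\zeta)$. It is never listed explicitly.

Each test $\ell$ carries positive integer weights $\omega_\ell(z)$, $z\in U$, with total $W_\ell$. Its *quantiles* are

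$$\min\Big\{z\in U:\ \sum_{z'\le z}\omega_\ell(z')\ge \frac{rW_\ell}{2M}\Big\},\qquad r=1,\dots,2M. \tag{6}$$

They divide the real line into *cells*. A cell is either a single quantile or a *gap*, meaning a maximal open interval containing no quantile. By (6),

$$\omega_\ell(U\cap I)\le \frac{W_\ell}{2M}\quad\text{for every gap } I. \tag{7}$$

**Algorithm 1: Quantile Reweighting Method (QRM)**

1. Set all weights equal to $1$.
2. Compute the cells of every test from (6).
3. *Predictor.* Find a cell $I_\ell$ for each test and a point $y^t\in S_t$ for each node, such that $\ell(y^t)\in I_\ell$ whenever $\ell$ is visible at $t$.
4. If the points $y^t$ agree on all shared coordinates, return the vector that they define.
5. *Corrector.* For each test whose cell $I_\ell$ is a gap, double $\omega_\ell$ on $U\cap I_\ell$. Go to Step 2.

## 3. Analysis of Convergence

We first bound the work of the QRM when the tests determine a solution. We then construct such tests for each class of equations.

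**Lemma 1.** *If the local system has a solution $\zeta$, then the predictor is well defined and can be computed in time $M^{O(k)}\Lambda^{O(1)}$.*

**Proof.** The quantiles of the tests visible at $t$ define at most $h=2M^2$ hyperplanes in $\mathbb R^{X_t}$. Their arrangement has at most $\sum_{i\le k}2^i\binom hi\le(2h+1)^k$ faces, and these correspond to the tuples of cells realized by points of $\mathbb R^{X_t}$.

List the tuples by adding one test at a time and discarding unrealizable tuples by linear programming. Keep those realized by a point of $S_t$, together with one such rational point. Strict inequalities are handled by maximizing a common slack bounded by $1$.

Now apply the usual elimination on a tree [16]. Working upwards, delete a tuple at $t$ if some child has no remaining tuple that agrees with it on the tests visible at both nodes. The tuples realized by $\zeta$ are never deleted. Choose a remaining tuple at the root and extend the choice downwards.

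The nodes at which a test is visible form an intersection of subtrees, and hence a subtree. Thus every test receives a single cell. □

**Lemma 2.** *Suppose that the tests determine $\zeta$. Every execution of the corrector doubles $\omega_\ell(\ell(\zeta))$ for at least one test $\ell$.*

**Proof.** If the corrector is reached, the points $y^t$ are not the restrictions of $\zeta$. They are therefore not sign-consistent with it. So for some test $\ell$, visible at nodes $t$ and $t'$, the numbers $\ell(y^t)-\ell(\zeta)$ and $\ell(y^{t'})-\ell(\zeta)$ have different signs.

The values $\ell(y^t)$ and $\ell(y^{t'})$ are then distinct points of $I_\ell$, so $I_\ell$ is a gap. The candidate $\ell(\zeta)$ lies in the closed interval between them, and hence in $I_\ell$. □

**Theorem 1.** *If the tests determine a solution $\zeta$, then the QRM returns $\zeta$ after at most $6M\ln(2H^3+1)$ corrections. Its total running time is $M^{O(k)}\Lambda^{O(1)}$.*

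**Proof.** By (7), a correction multiplies each $W_\ell$ by at most $1+1/(2M)$. After $K$ corrections, Lemma 2 gives

$$2^K\le\prod_\ell\omega_\ell(\ell(\zeta))\le\prod_\ell W_\ell\le |U|^M\Big(1+\frac1{2M}\Big)^{MK}\le|U|^Me^{K/2}. \tag{8}$$

Since $\ln2-\frac12>\frac16$, we obtain $K\le6M\ln|U|$. The returned vector is a solution, so it equals $\zeta$.

After $K$ corrections, the function $j\mapsto\omega_\ell(z_j)$ is constant on each of at most $2K+1$ intervals of integers, and its values are at most $2^K$. We store it in this form. Cumulative weights and updates then take polynomial time, and the quantiles are found by bisection on $j$. Lemma 1 bounds the remaining work. □

The next lemma is a maximum principle that uses only comparisons inside bags. It concerns a system

$$v_i=F_i(v),\qquad i=1,\dots,N, \tag{9}$$

where each $F_i$ is the maximum or the minimum of finitely many rational affine functions. We assume that the coefficient row of each affine function has $1$-norm at most $1$. Let $\mathcal P$ be the set of matrices whose $i$th row is a convex combination of the coefficient rows of $F_i$.

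Suppose that a tree of bags is given and that the variables of each equation lie in one bag. For each equation, attach a leaf carrying a copy of that bag, and let $S_t$ be the solution set of the equation. This set is a union of one polyhedron per affine function. Put $S_t=\mathbb R^{X_t}$ at the other nodes.

As tests, take all $v_i$ and all $v_i\pm v_j$ with $i<j$ in a common bag. The same directions occur in the query-efficient algorithm for maximum-norm contractions of Chen et al. [17].

**Lemma 3.** *If $I-P$ is nonsingular for every $P\in\mathcal P$, then (9) has a solution $\zeta$, and these tests determine it.*

**Proof.** For $g(v)=v-F(v)$, identity (4) reads $g(y)-g(v)=(I-P)(y-v)$ with $P\in\mathcal P$. By compactness of $\mathcal P$, there is $c>0$ with $\|g(y)-g(v)\|\ge c\|y-v\|$ for all $y,v$. Hence $g$ is injective and has closed range. The range is also open, by invariance of domain, so a solution $\zeta$ exists. (The same argument applies to any regular equation (2) or (3).)

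Let $(y^t)$ be sign-consistent with $\zeta$, and put $\delta^t=y^t-\zeta|_{X_t}$. The sign $s_i$ of $\delta_i^t$ does not depend on $t$. Neither does the sign of $|\delta^t_i|-|\delta^t_j|$, because it equals the sign of $(\delta^t_i-\delta^t_j)(\delta^t_i+\delta^t_j)$.

We construct numbers $\mu_i\ge0$ and strictly increasing functions $\phi_t$ on $[0,\infty)$, with $\phi_t(0)=0$, such that

$$\mu_i=\phi_t(|\delta^t_i|)\qquad\text{for all } t \text{ and all } i\in X_t. \tag{10}$$

Take the identity function at the root and proceed downwards. When $t$ is reached, every index of $X_t$ that already has a value belongs to the parent's bag. For these indices, the numbers $|\delta_i^t|$ have the same order, ties and zeros as at the parent. Thus $|\delta^t_i|\mapsto\mu_i$ extends to a suitable function $\phi_t$, and (10) defines the new values.

Suppose that $\max_i\mu_i>0$, and let $J$ be the set of indices attaining the maximum. Fix $i\in J$, and let $t$ be the leaf of equation $i$. Both $y^t$ and $\zeta$ satisfy this equation. Hence (4) gives

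$$\delta^t_i=\sum_{j\in X_t}P_{ij}\delta^t_j, \tag{11}$$

where $(P_{ij})_j$ is a convex combination of the coefficient rows of $F_i$.

By (10), $|\delta^t_j|\le|\delta^t_i|$ for all $j\in X_t$, and $\delta_i^t\ne0$. Since $\sum_j|P_{ij}|\le1$, Equation (11) forces $|\delta^t_j|=|\delta^t_i|$ whenever $P_{ij}\ne0$. All such $j$ belong to $J$, and division by $|\delta^t_i|$ yields $s_i=\sum_{j\in J}P_{ij}s_j$.

Complete these rows arbitrarily to a matrix $P\in\mathcal P$. Then $I-P$ is block triangular, and its diagonal block on $J$ annihilates the nonzero vector $(s_j)_{j\in J}$. This contradicts the hypothesis. Therefore $\mu=0$, and every $\delta^t$ vanishes. □

A row of $A$ or $B$ may have many nonzero entries even when $w$ is small, so we split long expressions along the tree. In time $2^{O(w)}n^{O(1)}$, one can compute a tree decomposition of $\Gamma$ with bags $Y_t$ of size at most $2w+2$ [18]. We may assume that it is rooted, has $O(n)$ nodes, and has at most two children per node.

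Let $\tau(i)$ be the highest node whose bag contains $i$. For each ordered pair $(i,j)$ of equal or adjacent vertices, choose a node $\nu(i,j)$ whose bag contains both.

Consider a sum belonging to equation $i$, each of whose terms depends on a single $x_j$ and is placed at a node containing $i$ and $j$. For $i\in Y_t$, let the *partial result* $q_{t,i}$ be the sum of the terms placed at $t$ or below it. Then

$$q_{t,i}=\sum(\text{terms placed at }t)+\sum_{c\text{ child of }t,\ i\in Y_c}q_{c,i}, \tag{12}$$

and $q_{\tau(i),i}$ is the whole sum. Maxima and minima are split in the same way, with empty ones omitted.

Let $X_t$ consist of the variables $x_j$, $j\in Y_t$, and all partial results of $t$ and its children. Each partial result occurs only at its own node and at the parent, so the subtree condition holds. With at most two expressions per equation, we have $k=O(w)$ and $N=O(wn)$.

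**Theorem 2.** *Under condition (R), if $\Gamma$ has treewidth at most $w$, the exact solution of (3) can be computed in time $n^{O(w)}L^{O(1)}$.*

**Proof.** Put $A^+=A-B$ and $A^-=A+B$. Equation $i$ is

$$\min\{(A^+x)_i-d_i-b_i,\ (A^-x)_i+d_i-b_i\}=0. \tag{13}$$

A dominant row with zero diagonal entry vanishes. By regularity, no $A-DB$ has a zero diagonal entry, so $a^+_{ii}$ and $a^-_{ii}$ have the same nonzero sign.

Dividing the two expressions in (13) by $|a^+_{ii}|$ and $|a^-_{ii}|$, respectively, does not change its solutions. We obtain

$$x_i=\max\{f_i^+(x),f_i^-(x)\}\quad\text{or}\quad x_i=\min\{f_i^+(x),f_i^-(x)\}, \tag{14}$$

according as that sign is positive or negative. The affine functions $f_i^\pm$ have coefficients $-a^\pm_{ij}/a^\pm_{ii}$, $j\ne i$, with $1$-norm at most $1$. Any convex combination of the rows $A^+_i/a^+_{ii}$ and $A^-_i/a^-_{ii}$ is a nonzero multiple of a convex combination of $A^+_i$ and $A^-_i$. Hence every matrix $I-P$ associated with (14) is a row scaling of some $A-DB$, and is nonsingular.

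Write one of these functions as $f=\beta+\sum_j\alpha_jx_j$, and place $\alpha_jx_j$ at $\nu(i,j)$. For $i\in Y_t$, let $m_t$ be the sum of $|\alpha_j|$ over the terms at or below $t$. Omit the partial results with $m_t=0$, and divide the others by $m_t$. Then (12) becomes

$$q_t=\frac1{m_t}\Big(\sum_{j:\,\nu(i,j)=t}\alpha_jx_j+\sum_c m_cq_c\Big),\qquad f=\beta+m_{\tau(i)}q_{\tau(i)}. \tag{15}$$

Substitute these expressions for $f_i^\pm$ into (14). All coefficient rows still have $1$-norm at most $1$, and every equation now lies in one bag.

In a null vector of a matrix $I-P$ of the enlarged system, the $q$-coordinates are the normalized partial sums of the $x$-coordinates. The $x$-coordinates therefore form a null vector of a matrix $I-P$ for (14). So they vanish, and the $q$-coordinates vanish with them.

Lemma 3 and Theorem 1 now apply with $k=O(w)$, $M=O(w^2n)$ and $\Lambda=L^{O(1)}$. □

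**Theorem 3.** *If $\Gamma$ has treewidth at most $w$, the exact solution of (2) can be computed in time $(2^wn)^{O(w)}L^{O(1)}$ under condition (C), and in time $n^{O(w)}L^{O(1)}$ under condition (S).*

**Proof.** Under (S), every $A-BD$ has the common sign pattern. Thus the equation is regular in both cases and has a solution. Again put $A^\pm=A\mp B$.

In each case, we write the left side of every equation as a sum of terms that are linear for $x_j\ge0$ and for $x_j\le0$. Define $S_t$ by the relations (12) for all $i\in Y_t$, together with $q_{t,i}=b_i$ when $\tau(i)=t$. This set is a union of $2^{|Y_t|}$ polyhedra.

Let $\zeta$ be the solution, extended by its partial results. For a sign-consistent family, put $\delta^t=y^t-\zeta|_{X_t}$, and let $s_j$ be the common sign of the errors $\delta^t(x_j)$. It suffices to prove $s=0$. Indeed, (12) and the coordinate tests then show, from the leaves upwards, that all errors vanish.

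*Condition (S).* Use only the coordinate tests, and place the term $a_{ij}x_j-b_{ij}|x_j|$ at $\nu(i,j)$. If $(\chi_{ij})$ is the sign pattern, the error of this term has sign $\chi_{ij}s_j$.

Suppose that for some $i$ these signs are all nonnegative and are not all zero. Induction on (12), using the coordinate tests to pass from child to parent, shows that the error of $q_{\tau(i),i}$ is positive. This contradicts $q_{\tau(i),i}=b_i$. The nonpositive case is the same.

Hence, in each row, the numbers $\chi_{ij}s_j$ either all vanish or include both signs. We can therefore choose a matrix $Z$ with pattern $(\chi_{ij})$ and $Zs=0$. Sign-nonsingularity gives $s=0$, and Theorem 1 applies with $M=O(wn)$.

*Condition (C).* As in Theorem 2, the entries $a^\pm_{jj}$ have the same nonzero sign. Multiplying equations by $-1$, we make them positive. With $e_i$ denoting the unit vectors, define

$$p_{ij}^\pm=|a^\pm_{ij}|e_j+a^\pm_{ij}e_i\quad(i\ne j),\qquad p_{jj}^\pm=\Big(a^\pm_{jj}-\sum_{i\ne j}|a^\pm_{ij}|\Big)e_j. \tag{16}$$

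Column $j$ of $A^\pm$ equals $\sum_ip^\pm_{ij}$. So (2) becomes

$$\sum_{i,j}h_{ij}(x_j)=b,\qquad h_{ij}(\xi)=p^+_{ij}\max\{\xi,0\}+p^-_{ij}\min\{\xi,0\}, \tag{17}$$

where only equal or adjacent pairs contribute. Place all components of $h_{ij}$ at $\nu(i,j)$. Besides the coordinates, use all nonzero tests

$$\sum_{i\in Y_t}\epsilon_iq_{t,i},\qquad\epsilon\in\{0,\pm1\}^{Y_t}. \tag{18}$$

Each of these is visible at $t$ and at its parent.

For $t=\nu(i,j)$, let

$$\kappa_{ij}=s^T\big(h_{ij}(\zeta_j+\delta^t(x_j))-h_{ij}(\zeta_j)\big)=\int_{\zeta_j}^{\zeta_j+\delta^t(x_j)}s^Tp_{ij}^{\operatorname{sign}\xi}\,d\xi. \tag{19}$$

If $s_j=0$, this is zero. If $s_j\ne0$, then $s_js^Tp^\pm_{ij}=|a^\pm_{ij}|+a^\pm_{ij}s_is_j\ge0$ for $i\ne j$, while $s_js^Tp^\pm_{jj}\ge0$ by dominance. Thus every $\kappa_{ij}\ge0$.

Let $\lambda_t=\sum_{i\in Y_t}s_iq_{t,i}$, which is either the zero form or a test (18). If $c$ is a child of $t$ and $i\in Y_c\setminus Y_t$, then $\tau(i)=c$. The error of $q_{c,i}$ therefore vanishes at $c$, and by sign-consistency also at $t$. Multiplying (12) by $s_i$ and summing gives

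$$\lambda_t(\delta^t)=\sum_{\nu(i,j)=t}\kappa_{ij}+\sum_{c\text{ child of }t}\lambda_c(\delta^t). \tag{20}$$

The number $\lambda_c(\delta^t)$ has the sign of $\lambda_c(\delta^c)$. By induction, $\lambda_t(\delta^t)\ge0$, with strict inequality if some $\kappa_{ij}$ at or below $t$ is positive. At the root, all partial results are prescribed, so the left side of (20) is zero. Hence all $\kappa_{ij}$ vanish.

Suppose that $J=\{j:s_j\ne0\}$ is nonempty. For $j\in J$, let $\sigma_j$ be the sign of $\zeta_j+\eta s_j$ for small $\eta>0$. The integrand in (19) does not change sign and the integral is zero, so $s^Tp^{\sigma_j}_{ij}=0$ for every $i$.

For $i\notin J$, this says that $a^{\sigma_j}_{ij}=0$. Summing over $i$ shows that $s^T$ annihilates column $j$ of $A^{\sigma_j}$. If $D_{jj}=\sigma_j$ on $J$, then $A-BD$ is consequently block triangular with a singular diagonal block. This contradicts regularity.

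Thus $s=0$, and Theorem 1 applies with $M=2^{O(w)}n$. □

**Remark 1.** For fixed $w$, polynomial solvability also holds if every averaged Jacobian is a nonsingular H-matrix.

For (3) and $\sigma\in\{\pm1\}^n$, let $E_\sigma$ be the entrywise absolute value of the Jacobi iteration matrix of $A-\operatorname{diag}(\sigma)B$. Its spectral radius is less than $1$. Choose $\sigma$ to maximize the sum of the entries of $u=(I-E_\sigma)^{-1}\mathbf 1\ge\mathbf 1$. Then $E_{\sigma'}u\le u-\mathbf 1$ for every $\sigma'$, since otherwise changing one row would increase $u$.

These conditions amount to $2n$ linear inequalities, so linear programming finds such a vector $u\ge\mathbf 1$. Scaling the unknowns by it gives (R). For (2), the transposed argument gives a scaling of the equations that satisfies (C).

Finally, we turn to games. A *turn-based stochastic game* is played on a directed graph in which every vertex has a successor. Each vertex belongs to Max, Min or chance. The edges have rational rewards $r_{ij}$, and those leaving chance vertices have rational probabilities $\pi_{ij}$. Treewidth refers to the underlying undirected graph.

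**Theorem 4.** *For a turn-based stochastic game with $n$ vertices, treewidth at most $w$ and bit length $L$, the exact values and optimal positional strategies can be computed deterministically in time $n^{O(w)}L^{O(1)}$. This holds for reachability, for mean payoff, and for discounted payoff with the discount factor given in binary.*

**Proof.** For a discount factor $\gamma\in(0,1)$, the values form the unique solution of

$$x_i=\max_j\,(r_{ij}+\gamma x_j),\qquad x_i=\min_j\,(r_{ij}+\gamma x_j),\qquad x_i=\sum_j\pi_{ij}(r_{ij}+\gamma x_j) \tag{21}$$

at the three kinds of vertices, where $j$ runs over the successors of $i$. Edges attaining the extrema give optimal strategies [19].

Split the maxima and minima as in (12), and the sums as in (15). The result has the form (9), with $k=O(w)$. For any $P\in\mathcal P$, eliminating the partial results from $v=Pv$ leaves $x=\gamma\Pi x$ with $\Pi$ stochastic. So $I-P$ is nonsingular, and Lemma 3 and Theorem 1 give the bound.

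Andersson and Miltersen [20] gave an explicit discount factor, of bit length polynomial in $L$, for which all optimal positional strategies are also optimal for mean payoff. The graph is unchanged, and the values are obtained by evaluating the resulting Markov chain. Reachability is the mean-payoff game in which the targets are absorbing with reward $1$ and all other rewards are $0$. □

## 4. Examples

The following examples are analytical and illustrate the scope of the hypotheses. We report no numerical experiments.

**Example 1.** Let $Z$ be the cyclic shift of order $n\ge5$, let $0<\gamma<1$, and take

$$A=I-\tfrac\gamma2(Z+Z^T),\qquad B=\tfrac\gamma2(Z-Z^T). \tag{22}$$

Then $A-B=I-\gamma Z$ and $A+B=I-\gamma Z^T$. Conditions (R) and (C) both hold, with $w=2$. On the other hand, $A^{-1}B$ has an eigenvalue of modulus

$$\frac{\gamma\sin(2\pi/n)}{1-\gamma\cos(2\pi/n)},$$

which tends to $\cot(\pi/n)>1$ as $\gamma\to1$. Our hypotheses therefore do not imply $\|A^{-1}B\|<1$ in any induced norm.

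**Example 2.** Consider a variant of the Euler–Bernoulli problem in [3],

$$u''''+\alpha u-|u|=f,\qquad u=u''=0\text{ at both ends},\qquad\alpha>1. \tag{23}$$

For mesh size $h$ and $m$ interior points, let $E$ be the $(m+1)\times m$ matrix with $E_{ii}=1/h$, $E_{i+1,i}=-1/h$ and zeros elsewhere. The difference equations are

$$u^{(1)}=Eu,\quad u^{(2)}=E^Tu^{(1)},\quad u^{(3)}=Eu^{(2)},\quad E^Tu^{(3)}+\alpha u-|u|=f. \tag{24}$$

When ordered by grid point, they have half-bandwidth at most $7$.

Their pattern is sign-nonsingular. Indeed, eliminating $u^{(1)},u^{(2)},u^{(3)}$ from any matrix with this pattern leaves $E_4E_3E_2E_1+\Psi$. Here $\Psi$ is positive diagonal, and the $E_r$ are bidiagonal with checkerboard signs. Alternating sign changes make each $E_r$ totally nonnegative. By the Cauchy–Binet formula, their product has nonnegative principal minors, so $\det(E_4E_3E_2E_1+\Psi)\ge\det\Psi>0$.

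Theorem 3 therefore still applies when every nonzero coefficient in (24) is replaced by two arbitrary rationals of its sign, one for each sign of the unknown that it multiplies. The resulting system need not be symmetric or monotone.

**Example 3.** For deterministic mean-payoff games of fixed treewidth, Theorem 4 yields a strongly polynomial algorithm. Optimal positional strategies depend only on the order of the cycle means. This order is determined by the signs of integer combinations of the rewards whose coefficient vectors have $1$-norm at most $2n^2$. The algorithm of Frank and Tardos [21] replaces the rewards, in strongly polynomial time, by integers of bit length $n^{O(1)}$ that preserve all these signs.

## 5. Conclusions

For each fixed treewidth, and in particular each fixed bandwidth, the QRM solves absolute value equations satisfying (R), (C) or (S) in polynomial time. It does the same for turn-based stochastic games. The averaged Jacobian is never approximated. It serves only to show that local solutions with consistent error signs are exact, which is why no contraction constant appears.

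The exponent of the running time grows with $w$, and we make no claim of practical efficiency. Two questions are left open. The first is whether a bound of the form $f(w)L^{O(1)}$ is possible. The second is whether every regular banded equation can be solved in polynomial time without a dominance or sign condition.

## References

1. Rohn, J. A theorem of the alternatives for the equation $Ax+B|x|=b$. *Linear Multilinear Algebra* **2004**, *52*, 421–426.
2. Wu, S. The unique solution of a class of the new generalized absolute value equation. *Appl. Math. Lett.* **2021**, *116*, 107029.
3. Shi, L.; Iqbal, J.; Riaz, F.; Arif, M. Gauss quadrature method for system of absolute value equations. *Mathematics* **2023**, *11*, 2069.
4. Mangasarian, O.L. A generalized Newton method for absolute value equations. *Optim. Lett.* **2009**, *3*, 101–108.
5. Mangasarian, O.L. Absolute value programming. *Comput. Optim. Appl.* **2007**, *36*, 43–53.
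6. Hladík, M.; Moosaei, H.; Hashemi, F.; Ketabchi, S.; Pardalos, P.M. An overview of absolute value equations: From theory to solution methods and challenges. *arXiv* **2024**, arXiv:2404.06319.
7. Pang, J.S.; Chandrasekaran, R. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Math. Program. Study* **1985**, *25*, 13–27.
8. Gärtner, B.; Sprecher, M. A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem. *Oper. Res. Lett.* **2012**, *40*, 484–486.
9. E.-Nagy, M.; Végh, L.A. Handicap reduction for linear complementarity problems. *arXiv* **2026**, arXiv:2605.10701.
10. Condon, A. The complexity of stochastic games. *Inf. Comput.* **1992**, *96*, 203–224.
11. Obdržálek, J. Fast mu-calculus model checking when tree-width is bounded. In *Proceedings of CAV*, 2003; pp. 80–92.
12. Chatterjee, K.; Meggendorfer, T.; Saona, R.; Svoboda, J. Faster algorithm for turn-based stochastic games with bounded treewidth. In *Proceedings of SODA*, 2023; pp. 4590–4605.
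13. Bienstock, D.; Muñoz, G. LP formulations for polynomial optimization problems. *SIAM J. Optim.* **2018**, *28*, 1121–1150.
14. Clarkson, K.L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **1995**, *42*, 488–499.
15. Schrijver, A. *Theory of Linear and Integer Programming*; Wiley: Chichester, UK, 1986.
16. Yannakakis, M. Algorithms for acyclic database schemes. In *Proceedings of VLDB*, 1981; pp. 82–94.
17. Chen, X.; Li, Y.; Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. In *Proceedings of STOC*, 2024.
18. Korhonen, T. A single-exponential time 2-approximation algorithm for treewidth. In *Proceedings of FOCS*, 2021; pp. 184–192.
19. Shapley, L.S. Stochastic games. *Proc. Natl. Acad. Sci. USA* **1953**, *39*, 1095–1100.
20. Andersson, D.; Miltersen, P.B. The complexity of solving stochastic games on graphs. In *Proceedings of ISAAC*, 2009; pp. 112–121.
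21. Frank, A.; Tardos, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **1987**, *7*, 49–65.
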